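# Worst-case iteration exponent of an image space branch-and-bound algorithm for linear ratios: a unique optimum saves Θ(log p)

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wang and Zhao proposed an image space branch-and-bound algorithm for minimizing a sum of $p$ linear ratios over a polytope, with an iteration bound of order $\varepsilon^{-p}$. We determine how far the exponent can be lowered when the instance is fixed and $\varepsilon\to0$. Let $k$ be the dimension of the set of optimal ratio vectors. The worst-case exponent of the algorithm is $p-1$ for $k=p-1$, is $p-3/2$ for $k=p-2$, and is $p-1-\Theta(\log(p-k))$ in general. In particular, it is $p-\Theta(\log p)$ over instances with a unique optimal solution. The lower bound $p-1-O(\log(p-k))$ persists if bisection is replaced by any rectangular branching in the image space and each ratio is relaxed by its convex envelope. The upper bound combines a linear form of Kneser's addition theorem with an effective Łojasiewicz inequality.

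**Keywords:** sum of linear ratios; image space branch-and-bound; computational complexity; lower bound; cluster problem

**Mathematics Subject Classification:** 90C26, 90C32, 90C60

## 1. Introduction

We study the problem

$$(\mathrm{FP}):\quad v^*=\min_{x\in D}\ G(x)=\sum_{i=1}^p r_i(x),\qquad r_i(x)=\frac{c_i^Tx+f_i}{d_i^Tx+g_i},$$

where $p\ge2$ and $D\subset R^n_+$ is a nonempty polytope on which no denominator vanishes. After changing signs, we may take the denominators to be positive. Write $r=(r_1,\dots,r_p)$ and $\Sigma\omega=\omega_1+\dots+\omega_p$, and put

$$Y=r(D),\qquad Y_\delta=\{\omega\in Y:\Sigma\omega\le v^*+\delta\},\qquad k=\dim Y_0 .$$

The set $Y_0$ of optimal ratio vectors is semialgebraic, and $0\le k\le p-1$.

Searching the image space $R^p$ is an established approach to (FP); see Falk and Palocsay [2], Kuno [3], and Jiao and Shang [4]. Li, Wang and Zhao [1] gave an algorithm of this kind, called ISBBA, and stated the iteration bound

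$$2^{\sum_{i=1}^p\lceil\log_2(p(\beta_i^0-\alpha_i^0)/\varepsilon)\rceil}-1,$$

where $[\alpha_i^0,\beta_i^0]$ is the range of $r_i$. Other methods first remove one ratio by a Charnes–Cooper transformation and then branch in $R^{p-1}$ [5]. Such estimates count the cells of a full grid, so their exponent is tied to the dimension of the branching space.

Finer estimates depend on the instance. The analysis of the cluster problem [6, 7] predicts that a first-order method has an exponent of half the dimension at a nondegenerate minimizer. In Lipschitz optimization, the cost is governed by covering numbers of near-optimal sets [8, 9]. These results do not say how large the near-optimal sets of (FP) can be. A direct use of the effective Łojasiewicz inequality [10] lowers the exponent $p-1$ only by an exponentially small amount.

Let $N(\varepsilon)$ be the number of iterations of ISBBA on a fixed instance, and define

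$$\gamma=\limsup_{\varepsilon\to0}\frac{\log(1+N(\varepsilon))}{\log(1/\varepsilon)} .$$

Let $\Gamma(p,k)$ be the supremum of $\gamma$ over all instances with $p$ ratios and $\dim Y_0=k$. The following results hold for every way of breaking ties.

First, $\Gamma(p,p-1)=p-1$ and $\Gamma(p,p-2)=p-3/2$, and no instance has an exponent strictly between these two values. Second, and this is the main result, for all $k\le p-2$,

$$\max\Big\{\frac12,\ 2^{-16}\log_2(p-k)\Big\}\ \le\ p-1-\Gamma(p,k)\ \le\ 4\lceil\log_2(p-k)\rceil+3. \tag{1}$$

Thus uniqueness of the optimum, with no growth condition, always yields a saving of order $\log p$ in the exponent, and in the worst case it yields no more. Third, the examples behind the right inequality have linearly independent denominators. They remain hard for every rectangular branching rule in the image space combined with any convex relaxation that treats the ratios separately.

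The constant $2^{-16}$ is not optimized and serves only to fix the order of growth. Our lower bounds concern image space methods, not all algorithms for (FP).

Section 2 recalls the algorithm and relates it to covering numbers. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2. The algorithm and the near-optimal image set

Distances are taken in the maximum norm. Implied constants may depend on the instance, but never on the accuracy.

For a rectangle $\Omega=[\alpha,\beta]$, the bound $LB(\Omega)$ of [1] is the minimum of $\Sigma\omega$ over $x\in D$ and $\omega\in\Omega$ subject to

$$(\alpha_id_i^+-\beta_id_i^-)^Tx+g_i\omega_i\ \le\ c_i^Tx+f_i\ \le\ (\beta_id_i^+-\alpha_id_i^-)^Tx+g_i\omega_i,\quad i=1,\dots,p. \tag{2}$$

Here $d_i^\pm\ge0$ are the positive and negative parts of $d_i$, and an infeasible program has value $+\infty$.

ISBBA starts from the smallest rectangle $\Omega^0\supseteq Y$. Its upper bound $UB$ is the best value of $G$ recorded at solutions of the linear programs. While a rectangle is active, it repeats the following steps.

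**Step 1.** Select an active rectangle with least $LB$ and bisect a longest edge.

**Step 2.** Apply region reduction to both halves, solve their linear programs, and update $UB$.

**Step 3.** Discard every rectangle with $LB\ge UB-\varepsilon$.

We use only one property of the region reduction [1, Theorem 2]: it replaces a rectangle by a possibly empty sub-rectangle and removes only points with $\Sigma\omega>UB$.

Let $M(\delta)$ be the least number of balls of radius $\delta$ that cover $Y_\delta$. The next lemma adapts the usual counting argument [8, 9]. It does not rely on the iteration bound of [1].

**Lemma 1.** If $a>0$ and $M(\delta)=O(\delta^{-a})$, then $N(\varepsilon)=O(\varepsilon^{-a})$.

**Proof.** Let $\Omega$ be a selected rectangle, let $w$ be the length of its longest edge, and let $(x,\omega)$ solve its linear program. Both $c_i^Tx+f_i$ and $\omega_i(d_i^Tx+g_i)$ lie between the outer terms of (2), which differ by $O(w)$. Hence $\|r(x)-\omega\|\le\kappa w$ for a constant $\kappa\ge1$, and

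$$\varepsilon<UB-LB(\Omega)\le G(x)-\Sigma\omega\le p\kappa w .$$

Reduction never removes an optimal ratio vector, so some active or discarded rectangle has $LB\le v^*$. If it is active, the selection rule gives $LB(\Omega)\le v^*$. If it was discarded, then $LB(\Omega)<UB-\varepsilon\le v^*$. In both cases $r(x)\in Y_{p\kappa w}$.

Assign to every rectangle a cell containing it. The cell of $\Omega^0$ is a smallest cube containing $\Omega^0$. Cells are cut by the same hyperplanes as their rectangles, but are never reduced. By induction, every edge of the cell of $\Omega$ has length at least $w/2$.

Consider the selected rectangles with $\delta/2<w\le\delta$. The cell of each contains a cube of side $\delta/4$ that contains $\omega$. These cubes lie in an $O(\delta)$-neighborhood of $Y_{p\kappa\delta}$, which has volume $O(\delta^{p-a})$. Cells with overlapping interiors belong to one branch of the tree. A branch contains at most $p$ of these rectangles, because each coordinate is bisected at most once at this scale. So there are $O(\delta^{-a})$ of them. Summing over dyadic $\delta\ge\varepsilon/(p\kappa)$ proves the lemma. ⋄

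We shall use barycentric coordinates. Let the columns of $P$ and $Q$ list the numerators and the denominators at the vertices of $D$. All entries of $Q$ are positive. Products and quotients of vectors are taken coordinatewise. For $0\ne z\ge0$ we write

$$r(z)=Pz/Qz\in Y,\qquad G(z)=\Sigma r(z)\ge v^* .$$

Then $\omega\in Y$ if and only if the following system is solvable:

$$(P-\operatorname{diag}(\omega)Q)z=0,\qquad \mathbf 1^Tz=1,\qquad z\ge0. \tag{3}$$

We also use the fact that a bounded semialgebraic set of dimension $k$ is covered by $O(\eta^{-k})$ balls of radius $\eta$ [11, Chapter 5].

## 3. Upper bounds on the number of iterations

### 3.1. A saving of one half

**Theorem 1.** Every instance satisfies $N(\varepsilon)=O(\varepsilon^{-(p-1)})$. If $k\le p-2$, then $\gamma\le p-3/2$.

**Proof.** The set $Y_\delta$ is bounded and lies within $\delta$ of a hyperplane, so Lemma 1 gives the first claim.

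Let $k\le p-2$. Starting from $\omega\in Y_\delta$ and moving in the direction $-\mathbf 1$, we meet a boundary point $\omega'\in Y_\delta$ of $Y$ within distance $\delta$. It suffices to cover these boundary points. Those in $Y_0$ need $O(\delta^{-(p-2)})$ balls.

By Cramer's rule for basic solutions, solvability of (3) depends only on the signs of the minors of its augmented matrix. Hence $\omega'$ is a zero of a minor that is not identically zero. Every minor has degree at most one in each $\omega_i$. Divide this minor by $\Sigma\omega-v^*$ if it is divisible, and call the result $\pi$. If $\omega'\notin Y_0$, then $\pi(\omega')=0$.

Substituting $\omega_p=v^*-\sum_{i<p}\omega_i$ into $\pi$ gives a nonzero polynomial $\bar\pi$ of degree at most two in each variable. It is $O(\delta)$ on the $\delta$-ball around $(\omega'_1,\dots,\omega_{p-1}')$.

Fix $0<s<1/2$. Suppose a univariate polynomial $\chi$ has degree at most two and leading coefficient $\lambda$. Factoring it and using the Cauchy–Schwarz inequality gives $\int|\chi|^{-s}=O(|\lambda|^{-s})$ on a fixed interval, uniformly in the roots. By induction on the number of variables, $|\bar\pi|^{-s}$ is locally integrable. So the set where $|\bar\pi|=O(\delta)$ has volume $O(\delta^s)$ in any fixed box.

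There are finitely many minors, so $M(\delta)=O(\delta^{-(p-1-s)})$. Apply Lemma 1 and let $s\to1/2$. ⋄

### 3.2. Three lemmas

The first two lemmas are known. Lemma 2 is the main step in the linear Kneser theorem of Mirandola and Zémor.

**Lemma 2** ([12, Lemmas 2.7 and 3.6]). Let $Z,U\subseteq R^p$ be subspaces containing $\mathbf 1$. There are a subspace $V$ with $U\subseteq V\subseteq\operatorname{span}(ZU)$ and a partition of $\{1,\dots,p\}$ into at least $\dim Z+\dim U-\dim V$ classes, such that $V$ is the direct sum of its restrictions to the classes.

**Lemma 3** ([10, Corollary 6]). Let $\Phi$ be a real polynomial map of degree at most three in $J$ variables that has a real zero. On every compact set,

$$\operatorname{dist}(t,\Phi^{-1}(0))=O\big(\|\Phi(t)\|^{15^{-J}}\big).$$

The bound in [10] on the local Łojasiewicz exponent in degree $d$ is $d(6d-3)^{J-1}$. The form above follows by compactness.

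For a set $E$ depending on a parameter $\sigma\to0$, we say that $E$ has *order at most $a$* if it is covered by $O(\sigma^{-a})$ balls of radius $\sigma$. This property is preserved by Lipschitz maps and by perturbations of size $O(\sigma)$.

**Lemma 4.** Fix an $h\times h$ matrix $K$ and a subspace $\Lambda\subseteq R^h\times R^h$. Let $\rho\ge0$ be the largest size of a nonsingular square submatrix $K_{AB}$ with $A\cap B=\emptyset$. Consider the pairs $(e,\xi)$, with $e$ in a fixed compact box in the open positive orthant and $\xi$ bounded, such that

$$\operatorname{dist}\big((\xi e-Ke,\ \xi/e-K^Te^{-1}),\ \Lambda\big)=O(\sigma). \tag{4}$$

Then the following hold:

(i) The set of these $e$ has order at most $h+\dim\Lambda-\rho/4$.

(ii) The set of these $\xi$ has order at most $h/2+\dim\Lambda+5\rho$.

**Proof.** (i) At the cost of a factor $O(\sigma^{-\dim\Lambda})$, we may assume that the vector in (4) equals $(\lambda,\lambda')+O(\sigma)$ for a given bounded pair $(\lambda,\lambda')$. Eliminating $\xi$ gives

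$$(K^Te^{-1})_l+\lambda_l'-\frac{(Ke)_l+\lambda_l}{e_l^2}=O(\sigma),\qquad l\in B .$$

These relations persist on the $\sigma$-neighborhood of their solution set. It therefore suffices to show that they define a set of volume $O(\sigma^{\rho/4})$.

Freeze the coordinates of $e$ outside $A$, which include those in $B$. Multiplying by the inverse of $(K_{AB})^T$ yields

$$e_A^{-1}+Se_A+s=O(\sigma), \tag{5}$$

where the matrix $S$ and the vector $s$ do not depend on $e_A$.

For $t=1,\dots,\lceil\rho/2\rceil$, choose $\phi^t\in R^A$ of norm one such that $\phi^t$ and $S^T\phi^t$ vanish at the indices $j_1,\dots,j_{t-1}$ already chosen. This is possible because $2(t-1)<\rho$. After a change of sign, choose $j_t$ with $\phi^t_{j_t}=1$.

The inner product of (5) with $\phi^t$ does not involve $e_{j_1},\dots,e_{j_{t-1}}$. Its second derivative in $e_{j_t}$ is $2e_{j_t}^{-3}$, which is bounded away from zero. With the other coordinates fixed, this relation confines $e_{j_t}$ to a set of length $O(\sigma^{1/2})$, uniformly in $S$ and $s$. Integrating over $e_{j_1},e_{j_2},\dots$ in this order gives the volume bound.

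(ii) Let $C$ be the complement of $A\cup B$. For distinct $j,l\in C$, the submatrix with rows $A\cup\{j\}$ and columns $B\cup\{l\}$ is singular. Hence, for some vector $\tau$,

$$K_{CC}=\operatorname{diag}(\tau)+K_{CB}K_{AB}^{-1}K_{AC}.$$

It follows that $(Ke)_C-\tau e_C$ and $(K^Te^{-1})_C-\tau/e_C$ each lie in a fixed subspace of dimension at most $2\rho$. By (4), the pairs

$$\big((\xi_C-\tau)e_C,\ (\xi_C-\tau)/e_C\big)$$

form a set of order at most $\dim\Lambda+4\rho$.

If this pair is known up to $\sigma$, then the product of its two members, $(\xi_C-\tau)^2$, is known up to $O(\sigma)$. Each coordinate of $\xi_C$ is then confined to two intervals of length $O(\sigma^{1/2})$. Adding the $2\rho$ remaining coordinates, the order is at most $\dim\Lambda+4\rho+(h-2\rho)/2+2\rho$. ⋄

### 3.3. A logarithmic saving

**Theorem 2.** Every instance satisfies $\gamma\le p-1-2^{-16}\log_2(p-k)$.

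Suppose that the exponent is within $\theta$ of $p-1$. We show that, on a large part of the near-optimal set, both the denominators and their reciprocals stay close to subspaces of dimension $O(\theta)$, however large $p$ is. Lemma 3 can then be applied in only $O(\theta)$ variables.

**Proof.** Put $\theta=2^{-16}\log_2(p-k)$. By Theorem 1 we may assume $\theta>1/2$. If the claim fails, then Lemma 1 gives a sequence $\delta\to0$ along which $M(\delta)\ge\delta^{-(p-1-\theta)}$. We work along this sequence and put

$$\sigma=\delta^{1/4},\qquad b=8\theta\ge2+4\theta .$$

*Part 1: a large set of near-optimal points.* A basic solution of (3) has at most $p+1$ nonzero coordinates. Passing to a subsequence, we may therefore keep only $\nu\le p+1$ fixed columns of $P$ and $Q$, and fix $L\subseteq\{1,\dots,\nu\}$, with the following property. For

$$X=\{z\in R^\nu_+:\ \mathbf 1^Tz=1,\ \ G(z)\le v^*+\sigma^4,\ \ z_j\ge\sigma\text{ exactly when }j\in L\},$$

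covering $r(X)$ requires at least a constant times $\delta^{-(p-1-\theta)}$ balls of radius $\delta$.

The part of $Y_\delta$ in a $\sigma$-ball is covered by $O((\sigma/\delta)^{p-1})$ balls of radius $\delta$. Hence

$$r(X)\text{ has order at most }a\quad\Longrightarrow\quad a\ge p-1-4\theta. \tag{6}$$

The same holds for $X$, because $r$ is Lipschitz. Both sets lie in spaces of dimension at most $p+1$. So for every fixed linear map $T$,

$$T(X)\text{ or }T(r(X))\text{ has order at most }a\quad\Longrightarrow\quad\operatorname{rank}T\le a+b. \tag{7}$$

Let $z^0$ be a limit point of points of $X$ as $\sigma\to0$. It lies in the coordinate subspace $R^L$. Rescale the rows of $P$ and $Q$ together so that $Qz^0=\mathbf 1$.

*Part 2: constraints on the reciprocals.* Define the fixed subspaces

$$U=QR^L,\qquad F=R^L\cap\ker Q,\qquad W=(PF)^\perp,\qquad Z=\{\zeta\in R^p:\zeta U\subseteq W\},$$

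and let $m=\dim U$. For $z\in X$ put $y=1/Qz$. Let $\bar z$ be $z$ with its coordinates outside $L$ set to zero, so that $\|z-\bar z\|\le\sigma$.

Take $h\in F$ with $\|h\|\le\sigma/2$. Then $z\pm h\ge0$ and

$$G(z\pm h)=G(z)\pm\langle Ph,y\rangle\ge v^* .$$

Thus $|\langle Ph,y\rangle|\le\sigma^4$ and $G(z+h)\le v^*+2\sigma^4$. For $j\in L$, the $j$th coordinate of $z+h$ can be changed by $\pm\sigma^2$ without leaving the orthant. Taylor's formula and $G\ge v^*$ give

$$\partial_jG(z+h)=O(\sigma^2),\qquad j\in L. \tag{8}$$

If $Q_j$ denotes the $j$th column of $Q$, then

$$\partial_jG(z+h)-\partial_jG(z)=-\langle y^2Q_j,Ph\rangle .$$

Rescaling $h$, we obtain $\langle y,Ph\rangle=O(\sigma)$ and $\langle y^2u,Ph\rangle=O(\sigma)$ for all fixed $h\in F$ and $u\in U$. Since $W$ and $Z$ are the common kernels of these fixed linear forms in $y$ and $y^2$,

$$\operatorname{dist}(y,W)=O(\sigma),\qquad\operatorname{dist}(y^2,Z)=O(\sigma). \tag{9}$$

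Passing to the limit $z^0$ shows that $\mathbf 1\in Z$. Also $\mathbf 1\in U$, so both $U$ and $Z$ are contained in $W$.

Up to $O(\sigma)$, the vector $r(z)$ is a Lipschitz function of $(P\bar z,Q\bar z)$, which lies in a space of dimension $m+\dim PF$. By (7), $p\le m+\dim PF+b$. By (9), $Q(X)$ has order at most $\dim Z$. Using (7) again, we obtain

$$\dim W\le m+b,\qquad m\le\operatorname{rank}Q\le\dim Z+b\le m+2b. \tag{10}$$

*Part 3: classes of equal denominators.* Apply Lemma 2. By (10), it gives $U\subseteq V\subseteq W$ and at least $m-2b$ classes. Since $\mathbf 1\in V$, the indicator vector of every class lies in $V$.

Call a class *simple* if the restriction of $V$ to it has dimension one. Every vector of $U$ is constant on a simple class. The number of simple classes is at least $2(m-2b)-\dim V\ge m-5b$.

The values of a vector of $V$ on the simple classes can be prescribed freely, and $U$ has codimension at most $b$ in $V$. So there is a family $I$ of simple classes, with

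$$|I|\ge m-6b,$$

on which the values of a vector of $U$ can be prescribed freely. Let $\mathcal R$ be the set of indices outside these classes. The $|I|$ indicator vectors lie in $W$ and vanish on $\mathcal R$. Therefore

$$\dim U|_{\mathcal R}\le\dim W|_{\mathcal R}\le\dim W-|I|\le7b. \tag{11}$$

*Part 4: there are few such classes.* We show that $|I|\le882b$. For $j\in I$, the rows of $Q$ in class $j$ define one and the same linear form $e_j$ on $R^L$. Let $n_j$ be the sum of the corresponding rows of $P$. The forms $e_j$ are independent, so we can choose $h^l\in R^L$, $l\in I$, such that $(e_j(h^l))$ is the identity matrix. Put

$$K_{jl}=n_j(h^l),\qquad e=(e_j(\bar z))_{j\in I},\qquad\xi=(n_j(\bar z)/e_j(\bar z))_{j\in I}.$$

The vector $\xi e-Ke$ is a linear function of $\bar z\in R^L$ that vanishes at each $h^l$. It also vanishes on $F$, because the class indicators lie in $W=(PF)^\perp$. Its range thus has dimension at most $m-|I|\le6b$.

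Next, (8) shows that the derivative of $G$ at $z$ in the direction $h^l$ is $O(\sigma)$. Written out, this says

$$\frac{\xi_l}{e_l}-(K^Te^{-1})_l=\sum_{i\in\mathcal R}y_i(Ph^l)_i-\sum_{i\in\mathcal R}y_ir_i(z)(Qh^l)_i+O(\sigma).$$

View the two sums as vectors indexed by $l$. By (9) and (11), the first is within $O(\sigma)$ of a fixed subspace of dimension at most $7b$. The second lies in the row space of the matrix $((Qh^l)_i)_{i\in\mathcal R,\,l\in I}$, whose rank is at most $7b$ by (11). Hence (4) holds with $\dim\Lambda\le20b$.

The vector $e$ is a linear function of $z$ of rank $|I|$. Up to $O(\sigma)$, the vector $\xi$ consists of the class sums of $r(z)$, which also form a linear map of rank $|I|$. Lemma 4 and (7) give

$$|I|\le|I|+21b-\rho/4,\qquad |I|\le|I|/2+21b+5\rho .$$

Thus $\rho\le84b$, $|I|\le882b$ and $m\le888b$. By (10),

$$J:=\operatorname{rank}Q+\dim W\le1779b=14232\,\theta. \tag{12}$$

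*Part 5: an error bound in $J$ variables.* Put $\eta=\sigma^{15^{-J}}$. We claim that $r(X)$ lies within $O(\eta)$ of $Y_0$.

For each column basis $B$ of $Q$, let $T_B:\operatorname{range}Q\to R^\nu$ be the linear right inverse of $Q$ supported on $B$. Take $z\in X$ and put $q=Qz$. On the polytope $\{z'\ge0:Qz'=q\}$ the function $G$ is linear, and every vertex has the form $T_Bq$. Write $z=\sum_B\mu_BT_Bq$ as a convex combination of vertices, and let $\mathcal B=\{B:\mu_B\ge\sigma\}$. This family is nonempty for small $\sigma$, and

$$0\le G(T_Bq)-v^*\le\sigma^3,\qquad B\in\mathcal B .$$

The cone $\{q'\in\operatorname{range}Q:T_Bq'\ge0\text{ for all }B\in\mathcal B\}$ contains $q$ and lies in $R^p_+$. Fix a finite set of nonzero generators for each such cone. By Carathéodory's theorem, there are generators $q^j$ and a bounded vector $t$ such that

$$q=q(t):=\sum_{j=1}^{\operatorname{rank}Q}t_j^2q^j .$$

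On $R^{\operatorname{rank}Q}\times W$, define

$$\Phi(t,w)=\Big(q(t)w-\mathbf 1,\ \ \frac1{|\mathcal B|}\sum_{B\in\mathcal B}\langle PT_Bq(t),w\rangle-v^*\Big).$$

This map has degree at most three in $J$ variables. If $w$ is a point of $W$ nearest to $y$, then $\Phi(t,w)=O(\sigma)$ by (9).

Only finitely many maps $\Phi$ can occur. By compactness, those without a zero do not occur for small $\sigma$. Lemma 3 gives a zero $(\tilde t,\tilde w)$ within $O(\eta)$ of $(t,w)$.

Put $\tilde q=q(\tilde t)$, so that $\tilde w=1/\tilde q$. The points $T_B\tilde q$, $B\in\mathcal B$, are nonnegative, and the mean of their objective values is $v^*$. So each of them is optimal. They have the same denominators, and hence $\tilde z=\sum_{B\in\mathcal B}\mu_BT_B\tilde q$ is optimal too. Since $\|\tilde z-z\|=O(\eta)$, the claim follows.

*Part 6: the contradiction.* By Part 5, $r(X)$ is covered by $O(\eta^{-k})$ balls of radius $\eta$. It lies within $\sigma$ of a hyperplane, so it is covered by $O(\eta^{-k}(\eta/\sigma)^{p-1})$ balls of radius $\sigma$. Comparison with (6) gives $(p-1-k)15^{-J}\le4\theta$. By (12) and $\theta>1/2$,

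$$p-k\le1+4\theta\cdot15^{14232\,\theta}<2^{65536\,\theta}=p-k,$$

which is impossible. ⋄

## 4. Lower-bound examples

Let $D(\Omega)=\{x\in D:r(x)\in\Omega\}$. This set is a polytope for every rectangle $\Omega$.

**Definition 1.** A bounding rule $LB$ is *termwise* if $LB(\Omega)\le\sum_i\check r_i(x)$ for all $x\in D(\Omega)$, where $\check r_i$ is the convex envelope of $r_i$ on $D(\Omega)$. An *$\varepsilon$-certificate* is a finite family of rectangles that covers $\{\omega\in\Omega^0:\Sigma\omega=v^*\}$ and whose members satisfy $LB(\Omega)\ge v^*-\varepsilon$.

The rule of ISBBA is termwise. Indeed, its constraints on $(x,\omega_i)$ define a convex set that contains the graph of $r_i$ over $D(\Omega)$, and hence the graph of $\check r_i$. The final rectangles of ISBBA form an $\varepsilon$-certificate with at most $N(\varepsilon)+1$ members, because reduction never removes a point with $\Sigma\omega=v^*$. The same is true under any other rule for selecting a rectangle and cutting it into two rectangles.

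### 4.1. The exponent $p-3/2$ is attained

**Theorem 3.** For every $p\ge2$, there is an instance with $k=p-2$ and a constant $c>0$ such that ISBBA has $N(\varepsilon)\ge c\,\varepsilon^{-(p-3/2)}$ for all small $\varepsilon$.

**Proof.** Take $x\ge0$ with $x_0=1$ and $1/2\le x_1+\dots+x_{p-1}\le2$. Let

$$r_i=\frac{x_i}{x_0}\quad(i<p),\qquad r_p=\frac{x_0}{x_1+\dots+x_{p-1}} .$$

Then $v^*=2$ and $k=p-2$. With $\pi(\omega)=\omega_p\sum_{i<p}\omega_i$, we have

$$Y=\{\omega\ge0:\pi(\omega)=1,\ 1/2\le\omega_p\le2\}.$$

Consider the set $E=\{\omega\ge0:\Sigma\omega=2,\ |\omega_p-1|\le\sqrt\varepsilon\}$. It lies in $\Omega^0$, its $(p-1)$-dimensional volume is of order $\sqrt\varepsilon$, and $1-\varepsilon\le\pi\le1$ on it. Let a member $[\alpha,\beta]$ of the certificate contain $\omega\in E$.

If the rectangle meets $Y$, its linear program is feasible. Its value is $\Sigma\alpha$, because all $g_i$ vanish. Hence $\Sigma(\omega-\alpha)\le\varepsilon$.

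If the rectangle misses $Y$, then $\Sigma(\beta-\omega)<2\varepsilon$. Otherwise we could move from $\omega$ toward $\beta$ until the coordinate sum has grown by $2\varepsilon$. This raises $\pi$ by at least $\varepsilon$, so we would pass through a point of $Y$.

In both cases the rectangle covers a part of $E$ of volume $O(\varepsilon^{p-1})$, and the bound follows. ⋄

### 4.2. The logarithmic saving cannot be improved in order

**Theorem 4.** Let $p\ge2$, $0\le k\le p-1$ and $\ell=\lceil\log_2(p-k)\rceil$. There is an instance with $p$ linearly independent denominators and $\dim Y_0=k$ that has the following properties:

(i) If $k=0$, its optimal solution $x$ is unique.

(ii) For some $c>0$ and all small $\varepsilon$, every $\varepsilon$-certificate for every termwise rule has at least $c\,\varepsilon^{-\max\{k,\ p-4\ell-4\}}$ members.

**Proof.** Suppose first that $p-4\ell-4>k$.

*Part 1: a flat valley.* For $s,w\in[0,1/2]$, put

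$$\varphi(s,w)=(2-w+s)\Big(\frac1{1-s}+\frac1{1+s}+\frac9{1-w}-\frac9{3-w}\Big)-\frac{32}{2-w-s}.$$

Let $A=1-s^2$ and $B=(1-w)(3-w)$, so that $A+B=(2-w+s)(2-w-s)$. The identity

$$\frac1A+\frac9B-\frac{16}{A+B}=\frac{(3A-B)^2}{AB(A+B)},$$

multiplied by $2(2-w+s)$, shows that

$$\varphi(s,w)=\frac{2(4w-w^2-3s^2)^2}{(1-s^2)(1-w)(3-w)(2-w-s)} .$$

So $\varphi\ge0$, with equality exactly when $w=\psi(s):=2-\sqrt{4-3s^2}$. Moreover, $0<\psi(s)\le s^2$ for $s>0$.

Following the classical repeated-power examples for Łojasiewicz exponents (see [13]), define

$$H(s_0,\dots,s_\ell)=\sum_{j=1}^\ell\varphi(s_{j-1},s_j)+\frac{s_\ell}{1-s_\ell}\qquad\text{on }[0,1/2]^{\ell+1}.$$

After merging terms with the same denominator, $H$ is a sum of $4\ell+1$ linear ratios. It is nonnegative and vanishes only at the origin.

*Part 2: the instance.* Let $a=p-4\ell-1$, so that $a>k+3$. Minimize

$$G=H(s)+\sum_{i=1}^a\frac{y_i}{1+u}$$

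subject to $s\in[0,1/2]^{\ell+1}$ and

$$\sum_{i=1}^ay_i=0,\qquad|y_i|\le1\quad(i\le k+1),\qquad|y_i|\le s_0\quad(i>k+1).$$

Require also $0\le u\le1$ if $k\ge1$, and $0\le u\le s_0$ if $k=0$. A translation of $y$ puts this problem in the form (FP).

On the feasible set $G=H$, so $v^*=0$, and the optimal points are those with $s=0$. Hence $\dim Y_0=k$, and the optimum is unique if $k=0$.

*Part 3: test points.* Put $t=(\varepsilon/2)^{2^{-\ell}}$, $s_0=t$ and $s_j=\psi(s_{j-1})$. Then $\delta:=H(s)\le2t^{2^\ell}=\varepsilon$. Take $\varepsilon$ so small that $4\varepsilon\le t\le1/2$. Let $\tau$ be the upper limit of $u$ at this $s$, so that $\tau=1$ if $k\ge1$ and $\tau=t$ if $k=0$.

A *test point* has as its first $4\ell+1$ coordinates the ratios of $H$ at $s$. Its last $a$ coordinates form a vector $\zeta$ with

$$\sum_i\zeta_i=-\delta,\qquad|\zeta_i|\le\tfrac14\quad(i\le k+1),\qquad|\zeta_i|\le\tfrac t4\quad(i>k+1). \tag{13}$$

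Test points lie in $\Omega^0$ and have coordinate sum $v^*$, so a certificate must cover them. Their $(a-1)$-dimensional volume is at least a constant times $t^{a-1-k}$.

We claim that two test points in one member $\Omega=[\alpha,\beta]$ of a certificate are at distance at most $14\varepsilon/\tau$. If the last $a$ coordinates of $\beta$ have negative sum, then both vectors $\zeta$ are within $\delta$ of these coordinates, and the claim holds.

Otherwise, we can raise both vectors inside $\Omega$, by at most $\delta$, to vectors $\zeta'$ and $\zeta''$ of sum zero. These satisfy the inequalities in (13) with the right sides doubled. Therefore the points

$$(s,\ u=0,\ y=\zeta')\qquad\text{and}\qquad(s,\ u=\tau,\ y=(1+\tau)\zeta'')$$

belong to $D(\Omega)$. After exchanging $\zeta'$ and $\zeta''$ if necessary, choose $i$ with $\zeta_i''-\zeta_i'=\|\zeta''-\zeta'\|$.

At the midpoint of these two points, $G=\delta$. There the ratio $y_i/(1+u)$ exceeds its convex envelope by at least

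$$\frac{\zeta_i'+(1+\tau)\zeta_i''}{2+\tau}-\frac{\zeta_i'+\zeta_i''}2=\frac{\tau(\zeta_i''-\zeta_i')}{2(2+\tau)}\ge\frac\tau6\|\zeta''-\zeta'\| .$$

Every other ratio is at least its envelope. Since the rule is termwise,

$$-\varepsilon\le LB(\Omega)\le\delta-\frac\tau6\|\zeta''-\zeta'\| .$$

Thus $\|\zeta''-\zeta'\|\le12\varepsilon/\tau$, which proves the claim.

Up to a constant factor, the number of rectangles is therefore at least

$$t^{a-1-k}(\tau/\varepsilon)^{a-1}\ \ge\ t^{2(a-1-k)}\varepsilon^{-(a-1)}\ \ge\ \tfrac14\varepsilon^{-(a-3)} .$$

The last step uses $a-1-k\le2^\ell$. Finally, $a-3=p-4\ell-4$.

*Part 4: the remaining case.* If $p-4\ell-4\le k$, omit $H$ and take $a=p$ and $s_0=t=\delta=0$. For $k\ge1$, the test points form a fixed $k$-dimensional polytope. The midpoint argument, with $\tau=1$, shows that each rectangle covers a part of diameter $O(\varepsilon)$. This gives $c\,\varepsilon^{-k}$ rectangles. For $k=0$ the bound is trivial.

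*Part 5: independent denominators.* In either case, choose a constant $\lambda$ larger than every value of every ratio. Replace the $i$th ratio by

$$\frac{c_i^Tx+f_i+\lambda z_i}{d_i^Tx+g_i+z_i},\qquad0\le z_i\le1,$$

with a new variable $z_i$. The denominators become linearly independent. Each new ratio is strictly increasing in $z_i$, so the optimal points are the old ones with $z=0$. The argument above applies unchanged on the face $z=0$. ⋄

Theorems 1 and 4 give $\Gamma(p,p-1)=p-1$. Theorems 1 and 3 give $\Gamma(p,p-2)=p-3/2$. Theorems 1, 2 and 4 together give (1).

## 5. Conclusions

For a fixed instance, the exponent $p$ in the iteration bound of [1] can always be replaced by $p-1$. The value $p-1$ occurs only when the optimal ratio vectors fill a piece of a hyperplane. If they have dimension $k\le p-2$, the further saving is at least $1/2$, and in the worst case it has order exactly $\log(p-k)$. Even with a unique optimum, no rectangular branching rule and no termwise convex relaxation can bring the worst-case exponent of this scheme below $p-O(\log p)$.

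The constants in (1) are far apart. It remains open whether $(p-\Gamma(p,0))/\log p$ converges, and the exact values of $\Gamma(p,k)$ for $k\le p-3$ are not determined here.

## References

1. H. Li, L. Wang, Y. Zhao, Global optimization algorithm for a class of linear ratios optimization problem, *AIMS Math.*, **9** (2024), 16376–16391.
2. J. E. Falk, S. W. Palocsay, Image space analysis of generalized fractional programs, *J. Glob. Optim.*, **4** (1994), 63–88.
3. T. Kuno, A branch-and-bound algorithm for maximizing the sum of several linear ratios, *J. Glob. Optim.*, **22** (2002), 155–174.
4. H. Jiao, Y. Shang, Image space branch-reduction-bound algorithm for globally solving the sum of affine ratios problem, *J. Comput. Math.*, **43** (2025), 203–228.
5. B. Zhang, Y. Gao, X. Liu, X. Huang, A new deterministic global computing algorithm for solving a kind of linear fractional programming, *Optimization*, **72** (2023), 1485–1531.
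6. K. Du, R. B. Kearfott, The cluster problem in multivariate global optimization, *J. Glob. Optim.*, **5** (1994), 253–265.
7. A. Wechsung, S. D. Schaber, P. I. Barton, The cluster problem revisited, *J. Glob. Optim.*, **58** (2014), 429–438.
8. R. Munos, Optimistic optimization of a deterministic function without the knowledge of its smoothness, *Adv. Neural Inf. Process. Syst.*, **24** (2011).
9. F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, 2021, arXiv:2102.01977.
10. K. Kurdyka, S. Spodzieja, Separation of real algebraic sets and the Łojasiewicz exponent, *Proc. Amer. Math. Soc.*, **142** (2014), 3089–3102.
11. Y. Yomdin, G. Comte, *Tame geometry with application in smooth analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.
12. D. Mirandola, G. Zémor, Critical pairs for the product Singleton bound, *IEEE Trans. Inform. Theory*, **61** (2015), 4928–4937. Numbering as in arXiv:1501.06419.
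13. J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.*, **38** (1999), 213–221.
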